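# THE INTEGRALITY GAP OF THE DEPENDENT SET RELAXATION FOR THE MAXIMUM INDUCED BIPARTITE SUBGRAPH PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a graph with nonnegative edge weights, the loss of an induced bipartite subgraph is the weight of the edges it does not contain. Cornaz and Mahjoub gave a linear relaxation for minimizing the loss, based on dependent set inequalities, and showed that it is integral only for bipartite graphs. In this paper we characterize the hereditary classes of graphs on which this relaxation gives the minimum loss within a constant factor. They are the classes which, for some graph $F$ of maximum degree at most three, contain no odd subdivision of $F$. If $F$ has $n$ nodes and $G$ has no induced odd subdivision of $F$, the factor is $O(n^5)$. The same characterization holds for the standard relaxation of the odd cycle transversal problem with node weights. It covers the weakly bipartite graphs, the graphs excluding a fixed odd clique minor or a fixed induced minor, and the graphs with a bounded number of pairwise disjoint and nonadjacent odd cycles.

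**Key words.** induced bipartite subgraph, dependent set, integrality gap, odd cycle transversal, induced subdivision

**AMS subject classifications.** 05C75, 90C27, 90C57

## 1. Introduction

Let $G=(V,E)$ be a graph with a nonnegative weight $w(e)$ on each edge. The *maximum induced bipartite subgraph problem* (MIBSP) asks for an induced bipartite subgraph whose edges have maximum total weight. Equivalently, one minimizes the *loss*, the weight of the edges left out. An edge set is *dependent* if its endnodes induce a nonbipartite subgraph. In [4] Cornaz and Mahjoub formulate MIBSP as an integer program over the polytope $\mathcal P(G)$ given by

$$0\le x(e)\le 1\quad\text{for all } e\in E, \tag{1}$$

$$x(C)\le |C|-1\quad\text{for all minimal dependent sets } C. \tag{2}$$

They prove that one can optimize over $\mathcal P(G)$ in polynomial time, and that $\mathcal P(G)$ is integral only when $G$ is bipartite. They contrast this with the problem for subgraphs that need not be induced. There the odd cycle relaxation is integral on a rich class, the *weakly bipartite* graphs [14], which Guenin [15] characterized by an excluded odd minor.

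We ask whether $\mathcal P(G)$ has an excluded substructure theorem of its own once exactness is replaced by a constant factor. The answer is yes. An *odd subdivision* of a graph $F$ is obtained by replacing every edge with a path having an odd number, at least three, of edges. A graph is *subcubic* if its degrees are at most three, and a class is *hereditary* if it is closed under induced subgraphs. We show that the ratio of the minimum loss to its relaxed value is bounded on a hereditary class if and only if the class contains no odd subdivision of some subcubic graph $F$ (Theorem 5.1). The bound is polynomial in the size of $F$.

We have not found this question in the literature, either for MIBSP or for its version with node weights, which our theorem also settles. The polytope of the latter version is studied by Barahona and Mahjoub [2] and by Fouilhoux and Mahjoub [9]. For its odd cycle relaxation, the methods of Garg, Vazirani, and Yannakakis [10] give a gap of $O(\log |V|)$. In [13] Goemans and Williamson obtain a constant for planar graphs.

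Constant bounds also follow when a graph can be cut cheaply into pieces of small diameter. Klein, Plotkin, and Rao [16] construct such decompositions for graphs excluding a minor. Feige, Hajiaghayi, and Lee [8] treat node cuts in these graphs, and Conroy and Filtser [3] obtain the optimal parameter for the decompositions. In [17] Lee studies the same scheme for region intersection graphs. Recent work on excluded induced and fat minors includes [5] and [19]. Excluding a pattern regardless of parity, however, always excludes some bipartite graphs. The classes we must handle may contain all bipartite graphs, and in particular expanders, which have no such decompositions.

Our proof uses the iterated layering of [16], keeping one layer at a time as in levelling arguments for the chromatic number (see [18]). Two ingredients are added. First, we apply the statement being proved at a larger scale. This bounds the lengths of all connecting paths, which allows us to keep them nonadjacent. Second, we show that where the parity of an induced path cannot be changed, the graph is bipartite apart from pieces hanging behind small neighborhoods. This plays the role of the bipartite block theorem of Geelen, Gerards, Reed, Seymour, and Vetta [11]. It rests on the theorem on two distant paths of [1], [12].

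Section 2 contains notation and tools. Section 3 proves the lemma on parities, and section 4 the rounding theorem. In section 5 we deduce the characterization and some consequences.

## 2. Notation and preliminary results

### 2.1. Notation

Graphs are finite and simple, and edgeless graphs count as bipartite. A path or cycle is *odd* or *even* according to its number of edges. For $U\subseteq V$, the set $N[U]$ consists of $U$ and its neighbors. Two node sets are *anticomplete* if they are disjoint and no edge joins them.

We write $\lambda(G,w)$ for the minimum loss and set

$$\lambda^*(G,w)=\min\Big\{\sum_{e\in E}w(e)(1-x(e)) : x\in\mathcal P(G)\Big\}.$$

### 2.2. Transversals

A *transversal* is a node set meeting all odd cycles. A *fractional transversal* is a vector $y\in\mathbb R_+^V$ with $y(V(Q))\ge1$ for every odd cycle $Q$. We say that $G$ has *node gap at most* $\alpha$ if, for every $c\in\mathbb R_+^V$ and every fractional transversal $y$, some transversal $X$ satisfies $c(X)\le\alpha\sum_v c(v)y(v)$.

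**Lemma 2.1.** *If $G$ has node gap at most $\alpha$, then $\lambda(G,w)\le2\alpha\lambda^*(G,w)$ for all $w\ge0$.*

*Proof.* We may assume there are no isolated nodes. Let $x\in\mathcal P(G)$. For each node $v$, choose an incident edge $e_v$ with $x(e_v)$ maximum, and put $y(v)=1-x(e_v)$. If $Q$ is an odd cycle, then $\{e_v:v\in V(Q)\}$ contains a minimal dependent set. By (2), $y$ is therefore a fractional transversal.

Let $c(v)$ be the weight of the edges incident to $v$. Deleting a transversal $X$ loses at most $c(X)$, and

$$\sum_v c(v)y(v)=\sum_{uv\in E}w(uv)(y(u)+y(v))\le2\sum_{e\in E} w(e)(1-x(e)).\qquad\square$$

### 2.3. Lengths and cuts

Suppose that $0<y(v)\le\varepsilon$ for all $v$. Give the edge $uv$ the *length* $(y(u)+y(v))/2$. Then a cycle $Q$ has length $y(V(Q))$, and shortest paths are induced. We let $d_U$ be the distance in $G[U]$ and put $B_U(v,t)=\{u\in U:d_U(u,v)\le t\}$. Such a *ball* induces a connected graph.

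**Lemma 2.2.** *If every odd cycle has length greater than $2t+\varepsilon$, then every ball of radius $t$ induces a bipartite graph.*

*Proof.* Color each node by the parity of a shortest path to the center. A monochromatic edge would give an odd closed walk of length at most $2t+\varepsilon$. $\square$

Given positive node costs $c$, let $\tau(U)$ be the minimum cost of a transversal of $G[U]$. Put

$$\operatorname{vol}(U)=\sum_{v\in U}c(v)y(v),\qquad \rho(U)=\frac{\tau(U)}{\operatorname{vol}(U)}\quad(U\ne\emptyset).$$

A function $f:U\to\mathbb R$ is *Lipschitz* if $|f(u)-f(v)|$ is at most the length of $uv$ for every edge $uv$ of $G[U]$. We write $\{f<t\}$ for $\{v\in U:f(v)<t\}$, and similarly for other conditions.

**Lemma 2.3.** *Let $f$ be Lipschitz on $U$, and let $I$ be an open interval of length $\delta$. Let $U'$ be the set of nodes whose value under $f$ is within $\varepsilon$ of $I$.*

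(i) *For some $t\in I$,*
$$\tau(U)\le\tau(\{f<t\})+\tau(\{f\ge t\})+\operatorname{vol}(U')/\delta.$$

(ii) *For some $t\in I$,*
$$\tau(U)\le\tau(\{f<t\})+\sum_{j\ge0}\tau(\{t+j\delta\le f<t+(j+1)\delta\})+\operatorname{vol}(U)/\delta.$$

*Proof.* The set $X_t=\{v\in U:|f(v)-t|\le y(v)/2\}$ meets every edge between $\{f<t\}$ and $\{f\ge t\}$. Choose $t$ uniformly in $I$. Then $X_t\subseteq U'$, and a node $v$ lies in $\bigcup_{j\ge0}X_{t+j\delta}$ with probability at most $y(v)/\delta$. Add $X_t$ in case (i), and this union in case (ii), to optimal transversals of the parts. $\square$

By (i), one of $\{f<t\}$ and $\{f\ge t\}$ is nonempty and has ratio $\rho$ at least $\rho(U)-1/\delta$. Replacing $U$ by this part will be called a *cut of $f$ in $I$*.

### 2.4. Distant paths and claws

An *$r$-neighborhood* in a graph is the set of nodes that can be reached from a given node, its *center*, by a path with at most $r$ edges. Two paths are *$d$-separated* if no path with fewer than $d$ edges joins them. The next theorem is due to Albrechtsen, Huynh, Jacobs, Knappe, and Wollan [1] and, independently, to Georgakopoulos and Papasoglu [12].

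**Theorem 2.4.** *For every $d$ there is an integer $r(d)$ such that, for all node sets $X,Y$ of any graph, either there are two $d$-separated $X$–$Y$ paths, or some $r(d)$-neighborhood meets every $X$–$Y$ path.*

We fix $r_1=r(7)$ and $r_2=r(2r_1+1)$, and may assume $1\le r_1\le r_2$. We also need a standard fact (see [6]).

**Lemma 2.5.** *In a connected triangle-free graph, any three nodes of degree one are the leaves of an induced subdivision of $K_{1,3}$.*

*Proof.* Take a shortest path $P$ between two of the nodes. Take a shortest path from the third to a node $v$ having a neighbor on $P$. If $v$ has several neighbors on $P$, the first and the last are nonadjacent, and we delete the nodes of $P$ between them. $\square$

## 3. Induced paths of the same parity

In this section $W$ is a connected graph with lengths as in section 2.3, and $q,q'$ are distinct nodes of $W$. We assume that $\eta\ge10r_1\varepsilon$ and that every odd cycle has length at least $10\eta$.

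An $r_1$-neighborhood $Z$ *screens* a node $v$ if it meets every path from $v$ to $\{q,q'\}$. A node is *hidden* if it is screened by an $r_1$-neighborhood at distance greater than $3\eta$ from it.

**Lemma 3.1.** *If all induced paths between $q$ and $q'$ have the same parity, then every odd cycle of $W$ contains a hidden node.*

*Proof.* Suppose not. Among the odd cycles without hidden nodes, choose $C$ with fewest edges. It is induced and has at least $100$ edges. Note that an $r_1$-neighborhood lies within distance $\eta/10$ of its center, and that balls of radius $4\eta$ are bipartite.

**Claim 1.** *No node of $C$ is screened by an $r_1$-neighborhood at distance greater than $2\eta$ from it.*

*Proof.* Suppose that $Z$ screens $v\in V(C)$ at such a distance. Let $K$ be the component of $W-Z$ containing $v$. It contains neither $q$ nor $q'$.

We first show that $Z$ has no hidden node. Suppose that $Z'$ hides a node of $Z$. Then $Z$ and $Z'$ are at distance greater than $2\eta$, and $Z$ lies in a component $K'$ of $W-Z'$ containing neither $q$ nor $q'$. If $Z'$ met $K$, it would lie in $K$. A shortest path from $q$ to $Z\cup Z'$ would then show that $q\in K\cup K'$, which is false. Hence $Z'\cap K=\emptyset$. It follows that $K\subseteq K'$ and that every path from $v$ to $Z'$ passes through $Z$. So $Z'$ screens $v$ at distance greater than $4\eta$, although $v$ is not hidden.

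The nodes of $C$ in $K$ are within $3\eta$ of $Z$. Thus $(V(C)\cap K)\cup Z$ induces a bipartite graph, and $C$ is not contained in it. So $C$ has a subpath through $v$ with distinct ends in $Z$ and interior in $K$. This subpath has length greater than $4\eta$, and hence more than $2r_1$ edges. Replace it by a path in $Z$ with at most $2r_1$ edges, which has the same parity. We get an odd closed walk without hidden nodes and with fewer edges than $C$, a contradiction. $\square$

By Claim 1, no neighbor of $C$ is hidden. By the choice of $C$, a node outside $C$ therefore has at most two neighbors on $C$, and if it has two, they are two edges apart on $C$.

Apply Theorem 2.4 to $V(C)$ and $\{q,q'\}$ with $d=7$. If one $r_1$-neighborhood screened all of $C$, then by Claim 1 the cycle would lie in a bipartite ball. So there are $7$-separated paths $P$ and $P'$ from $q$ and $q'$ to $C$.

If $q\in V(C)$, let $A$ be empty and let $I$ consist of $q$. Otherwise let $u$ be the first node of $P$ with a neighbor on $C$, and let $A$ be an induced $q$–$u$ path using only nodes of $P$ up to $u$. In this case let $I$ be the subpath of $C$, with zero or two edges, whose ends are the neighbors of $u$ on $C$. Define $A'$ and $I'$ from $P'$ in the same way.

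All nodes of $A\cup I$ are within two edges of $P$, and similarly for $P'$. So $A\cup I$ is anticomplete to $A'\cup I'$. Each of the two arcs of $C$ between $I$ and $I'$ forms, with $A$ and $A'$, an induced path between $q$ and $q'$. Since $C$ is odd and $I,I'$ are even, these two paths have different parities, a contradiction. $\square$

## 4. Rounding a fractional transversal

This section is devoted to the following theorem.

**Theorem 4.1.** *There is an absolute constant $\kappa$ with the following property. If $F$ is a subcubic graph with $n$ nodes and $G$ has no induced odd subdivision of $F$, then $G$ has node gap at most $\kappa n^5$.*

We may assume that $F$ is cubic. Indeed, for each missing unit of degree we can attach a copy of $K_4$ with one subdivided edge. This multiplies $n$ by at most $16$ and keeps $F$ as an induced subgraph. Let $m=3n/2$ be the number of edges of $F$, and set

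$$s=3n,\qquad M=2800s^2,\qquad \eta=\frac1{10M},\qquad \varepsilon=\frac{\eta}{10r_2},\qquad \beta=10sM^2.$$

Fix costs $c$ and a fractional transversal $y$. By continuity we may take both positive. The nodes with $y(v)>\varepsilon$ cost at most $\operatorname{vol}(V)/\varepsilon$, and we delete them. So we assume that $y\le\varepsilon$. In particular, $G$ is triangle-free.

For nonempty $U\subseteq V$ and $L>0$, define

$$\rho_L(U)=\max\left\{\frac{\tau(S)+\frac2\eta\operatorname{vol}(S\cap B_U(o,2\eta))}{\operatorname{vol}(S)}\ :\ o\in U,\ \emptyset\ne S\subseteq B_U(o,L)\right\}. \tag{3}$$

The second term in the numerator pays for detaching $S$, near $o$, from a bipartite part of the graph. Carrying it along ensures that this cost is paid only once.

**Proposition 4.2.** *For every $L\ge1/4$ and every nonempty $U\subseteq V$,*
$$\rho_L(U)\ge\rho(U)-\beta/L.$$

By Lemma 2.2, balls of radius $1/4$ are bipartite, so $\rho_{1/4}(V)\le2/\eta$. The proposition then gives $\rho(V)\le2/\eta+4\beta$. Since $1/\varepsilon+2/\eta+4\beta=O(n^5)$, Theorem 4.1 follows.

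*Proof of Proposition 4.2.* If $L\ge y(V)$, take for $S$ a component of $G[U]$ of maximum ratio. It therefore suffices to prove the statement for $L$, assuming it for $2sL$ and all node sets. Suppose that

$$\rho_L(U)<\rho(U)-\beta/L. \tag{4}$$

We will construct an induced odd subdivision of $F$. Put

$$R=\frac L7,\qquad b=\frac R5,\qquad \delta=\frac b{40s}=\frac{2sL}M,$$

and note that $\eta\le\delta$. A path of $G[U]$ is *short* if its length is at most $MR$. A short path can be covered by $M+1$ balls $B_U(\cdot,R)$. It meets at most $M+1$ members of any family of sets at pairwise distance greater than $R$ in $G[U]$.

We will pass to smaller and smaller subsets of $U$. We use the induction hypothesis $s$ times, each time losing at most $\beta/(2sL)$ in the ratio. We apply Lemma 2.3 at most $10s^2M$ times to shrink the current set, each time losing at most $1/\delta$. The total loss is at most

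$$\frac\beta{2L}+\frac{10s^2M}{\delta}=\frac\beta L.$$

By (4), every set $J$ obtained in this way is *heavy*, meaning that $\rho(J)>\rho_L(U)$. A heavy set lies in no ball $B_U(z,L)$. Hence a cut of $\min\{d_U(z,\cdot),L\}$ in $(6R,6R+\delta)$ keeps only nodes at distance greater than $6R$ from $z$. We call this *moving away from $z$*.

**The layers.** Let $U_1=U$. Given $U_k$, where $k\le s$, apply the induction hypothesis to $U_k$. Let $o_k$ and $S\subseteq B_{U_k}(o_k,2sL)$ attain the maximum defining $\rho_{2sL}(U_k)$. Put $f_k=d_{U_k}(o_k,\cdot)$, and apply Lemma 2.3(ii) to $f_k$ on $S$ with $I=(b,b+\delta)$.

The first part contains $S\cap B_{U_k}(o_k,2\eta)$, and we assign to it the second term of (3). With this convention, some part has ratio at least $\rho(U_k)-\beta/(2sL)-1/\delta$. It cannot be the first part, by (4), since that part lies in $B_U(o_k,L)$. So we obtain a number $a_k>b$ and a set $U_{k+1}\subseteq S$ with

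$$a_k\le f_k<a_k+\delta\ \text{ on }U_{k+1},\qquad \rho(U_{k+1})\ge\rho(U_k)-\frac\beta{2sL}-\frac1\delta.$$

Let $D_k=U_k\setminus N[U_{k+1}]$. As the sets $U_k$ are nested, $D_1,\dots,D_s$ are pairwise anticomplete.

A node $v\in U_k$ is *$k$-deep* if $f_k(v)\le a_k-b$. In particular $o_k$ is $k$-deep. The *$k$-length* of a path of $G[U_k]$ is its length after $y(v)$ has been replaced by $y(v)/M$ at every $k$-deep node. A *$k$-leg* from $v\in U_{s+1}$ is a path of $G[U_k]$ from $v$ to $o_k$ of $k$-length at most $1.05b$.

**Claim 1.**

(a) *A path of $G[U_k]$ between a $k$-deep node and $N[U_{k+1}]$ has $k$-length at least $0.99b$.*

(b) *A $k$-leg is short. Its part up to the first $k$-deep node has length at most $2b$. The remaining part has $k$-length at most $0.06b$ and lies in $D_k$.*

(c) *Every $v\in U_{s+1}$ has a $k$-leg of $k$-length at most $b+3\delta$.*

*Proof.* In (a), follow the path from its end in $N[U_{k+1}]$, where $f_k\ge a_k-\varepsilon$. Just before the first $k$-deep node we have $f_k\le a_k-b+\varepsilon$. Up to that point length and $k$-length agree, and they are at least $b-2\varepsilon\ge0.99b$.

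Statement (b) follows from (a) and the fact that length is at most $M$ times $k$-length.

For (c), take a shortest path from $v$ to $o_k$ in $G[U_k]$. It reaches a $k$-deep node after length at most $b+\delta+\varepsilon$. The rest is $k$-deep and has $k$-length at most $2sL/M=\delta$. $\square$

**The construction.** Give the $j$th edge of $F$ the indices $2j-1$ and $2j$, one for each end. Thus each node of $F$ owns three indices. We perform $n+m\le s$ steps, first one for each node of $F$ and then one for each edge.

Step $i$ chooses a *center* $z_i\in H_{i-1}$ and a heavy set $H_i\subseteq H_{i-1}$, where $H_0=U_{s+1}$. Writing $O_i=\bigcup_{j\le i}B_U(z_j,2R)$, we maintain the following property:

$$\text{for all }k,\text{ every }v\in H_i\text{ has a }k\text{-leg avoiding }O_i\text{ of }k\text{-length at most }b+(3+i)\delta. \tag{5}$$

This holds for $i=0$ by Claim 1(c). Note that $(3+i)\delta\le0.05b$. Each step also builds some paths, called *arms* or *links*. A node is *marked* if it is some $o_k$, a center already chosen, or a node of an arm or link already built. Each center will be at distance greater than $5R$ from all previously marked nodes. We first describe what is built, and explain in Claim 3 how the center is chosen.

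*Node steps.* Let $K=B_U(z_i,R)$. For each of the three indices $k$ of the current node of $F$, take an induced $k$-leg from $z_i$ avoiding $O_{i-1}$. Follow it backward from $o_k$. Let $p_k$ be the first node with a neighbor in $K$, and let $q_k$ be the node before it. The *arm* $A_k$ is the subpath from $o_k$ to $q_k$.

The arm and $p_k$ lie outside $K$. By Claim 1(b) they lie in $D_k$, and $A_k$ has $k$-length at most $0.06b$. In the graph induced by $K$ and the six nodes $p_k,q_k$, the three nodes $q_k$ therefore have degree one. By Lemma 2.5 this graph contains an induced subdivision $T_i$ of $K_{1,3}$ with these three leaves.

*Edge steps.* Let $k,k+1$ be the indices of the current edge of $F$, and let

$$\Gamma=G\big[(U_k\setminus O_{i-1})\cup V(A_k)\cup V(A_{k+1})\big].$$

An induced path of $\Gamma$ between $q_k$ and $q_{k+1}$ is *admissible at* $v$ if its nodes outside $B_U(v,R)$ lie in $D_k\cup D_{k+1}$ and can be covered by six short paths. A node $v\in H_{i-1}$ is a *switch* if there are paths of both parities admissible at $v$.

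The center $z_i$ will be a switch. The *link* of step $i$ is a path admissible at $z_i$. It joins leaves of two of the trees $T_j$, and we choose its parity so that the resulting path between their nodes of degree three is odd.

**Claim 2.** *In an edge step, every heavy set $J\subseteq H_{i-1}$ contains a switch.*

*Proof.* Suppose that $J$ contains no switch. Let $h(v)$ be the distance from $v$ to $q_k$ in $\Gamma$ with respect to $k$-length. Fix a corresponding shortest path tree, and let $P_v$ be its path from $v$ to $q_k$. By (5), Claim 1(a), and the bound on $A_k$,

$$h\le1.11b\ \text{ on }J,\qquad h\ge0.93b\ \text{ on }V(\Gamma)\cap N[U_{k+1}]. \tag{6}$$

Hence $Y=\{v\in V(\Gamma):h(v)\le b/2\}$ is contained in $D_k$. For $v\in J$ the path $P_v$ is short. Its *head* is its part up to and including its first node in $Y$. By Claim 1(a), the $k$-deep nodes of $P_v$ have $h\le0.12b$. So on the head, length and $k$-length agree, and the head has length at most $b$.

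Let $Z$ be an $r_2$-neighborhood of $\Gamma$ with center $z$. It lies within distance $\eta/10$ of $z$. We call a component $S$ of $G[J\setminus Z]$ a *pocket with gate $z$* if the head of $P_v$ meets $Z$ for every $v\in S$. Following the head to $Z$ gives

$$d_U(v,z)\le b+\eta/10\quad\text{and}\quad d_U(v,z)\le h(v)-h(z)+\eta/5\qquad(v\in S). \tag{7}$$

For $v\in J$, let $\varphi(v)$ be the maximum of $\eta/4$ and the numbers $h(v)-h(z)$, where $z$ ranges over the gates of pockets containing $v$.

Suppose that $\varphi(v)>\eta/4$ is attained by a pocket with gate $z$, and let $v'\in J$ be a neighbor of $v$. Then $h(v')-h(z)>\eta/10$. So $v'\notin Z$, and $v'$ is in the same pocket. Consequently

$$\varphi(v')\ge\varphi(v)+h(v')-h(v).$$

This shows that $\varphi$ is Lipschitz. It also shows that $h-\varphi$ is constant on each component $S_j$ of $G[\{\varphi>\eta/4\}]$. Proceeding along the edges of $S_j$, we see that $S_j$ lies in a single pocket whose gate $g_j$ satisfies

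$$\varphi=h-h(g_j)\quad\text{on }S_j. \tag{8}$$

We next prove that

$$\text{if }uu'\text{ is an edge of }G[J]\text{ and }P_u,P_{u'}\text{ have the same parity, then }\varphi(u)\ge\eta. \tag{9}$$

Let $J_u=J\cap B_U(u,4b)$, and let $P^*$ be a $(k+1)$-leg from $u$ avoiding $O_{i-1}$. Let $\Gamma'$ be the subgraph of $\Gamma$ induced by the nodes of $P^*$, of $A_{k+1}$, and of all $P_v$ with $v\in J_u$. The paths $P^*$ and $A_{k+1}$ lie in $U_{k+1}$, so they avoid $Y$.

Let $X$ be the set of nodes reachable from $u$ in $\Gamma'$ by paths of $k$-length at most $2\eta$. It is connected, contains $u'$, and avoids $Y$. Apply Theorem 2.4 in $\Gamma'$ to $X$ and $Y\cap V(\Gamma')$, with $d=2r_1+1$.

*Case 1. An $r_2$-neighborhood of $\Gamma'$ with center $z$ meets every $X$–$Y$ path of $\Gamma'$.* The $r_2$-neighborhood $Z$ of $z$ in $\Gamma$ then does so too. The head of $P_u$ contains a node of $X$ with $h\le h(u)-2\eta+\varepsilon$, and it meets $Z$ at or after this node. Hence $h(u)-h(z)\ge\eta$, and $u\notin Z$.

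Let $S$ be the component of $G[J\setminus Z]$ containing $u$. Suppose that $v$ can be reached from $u$ within $S\cap J_u$. Then the head of $P_v$ must meet $Z$. As the head of $P_u$ also meets $Z$, we get $d_U(u,v)\le2b+\eta/5$. So the neighbors of $v$ in $S$ lie in $J_u$ as well. By induction $S\subseteq J_u$, and $S$ is a pocket with gate $z$. Thus $\varphi(u)\ge\eta$.

*Case 2. There are two $X$–$Y$ paths $Q_1,Q_2$ that are $(2r_1+1)$-separated in $\Gamma'$.* We may assume that they meet $Y$ only in their last nodes $v_1,v_2$. Let $W$ be the component containing $u$ of the subgraph of $\Gamma'$ induced by

$$(V(\Gamma')\setminus Y)\cup V(P_u)\cup V(P_{u'})\cup V(P_{v_1})\cup V(P_{v_2}).$$

It contains $X$, $Q_1$, $Q_2$, $q_k$, and $q_{k+1}$. The heads of the paths $P_v$ with $v\in J_u$ lie in $B_U(u,5b)=B_U(u,R)$. So the nodes of $W$ outside this ball lie in $D_k\cup D_{k+1}$, and they are covered by the six short paths

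$$P_u,\quad P_{u'},\quad P_{v_1},\quad P_{v_2},\quad P^*,\quad A_{k+1}.$$

As $u$ is not a switch, all induced paths of $W$ between $q_k$ and $q_{k+1}$ have the same parity.

Odd cycles have $k$-length at least $1/M=10\eta$, so Lemma 3.1 applies to $W$ with $k$-lengths. The paths $P_u,P_{u'}$ and the edge $uu'$ form an odd closed walk. Hence some node $v$ on one of these two paths is hidden, say by the $r_1$-neighborhood $Z$ of $W$. That path meets $Z$ after $v$, at a node with $h<h(v)-3\eta$. Therefore

$$h<h(v)-2.8\eta<h(u)-2\eta\quad\text{on }Z.$$

So $Z$ avoids $X$ and the part of the path before $v$. It follows that $Z$ separates $X$ from $\{q_k,q_{k+1}\}$ in $W$. In particular $Z$ meets $P^*\cup A_{k+1}$, and so by (6) it avoids $Y$. Since $P_{v_1}$ and $P_{v_2}$ lie in $Y$, the set $Z$ must meet both $Q_1$ and $Q_2$. This contradicts their separation. Thus Case 2 cannot occur, and (9) is proved.

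By (9), the set $\{\varphi<\eta\}$ induces a bipartite graph. Apply Lemma 2.3(i) to $\varphi$ on $J$ with $I=(\eta/2,\eta)$. By (7) and (8), each node whose value is within $\varepsilon$ of $I$ lies in some $S_j\cap B_U(g_j,2\eta)$. Also $S_j\subseteq B_U(g_j,L)$ by (7). Hence

$$\tau(J)\le\sum_j\Big(\tau(S_j)+\frac2\eta\operatorname{vol}(S_j\cap B_U(g_j,2\eta))\Big)\le\rho_L(U)\operatorname{vol}(J).$$

This is impossible, since $J$ is heavy. $\square$

**Claim 3.** *Using at most $9sM$ cuts, we can choose $z_i$ and $H_i$ so that (5) holds, $z_i$ is at distance greater than $5R$ from all previously marked nodes, and, in an edge step, $z_i$ is a switch.*

*Proof.* There are at most $s$ arms and $s/2$ links. So the marked nodes are covered by at most $2s+4s(M+1)\le5sM$ balls of radius $R$. Starting from $H_{i-1}$, move away from the centers of these balls, and call the result $J$. For every $v\in J$, fix $s$ legs as given by (5) for $i-1$. Now repeat the following round.

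Choose $z\in J$, taking a switch in an edge step, and replace $J$ by the result of moving away from $z$. Call $v\in J$ *good* if its $s$ fixed legs avoid $B_U(z,2R)$. Let $f(v)$ be the minimum of $\delta$ and the distance in $G[J]$ from $v$ to the good nodes, with $f=\delta$ if there are none. Make a cut of $f$ in $(0,\delta)$.

Suppose that the part $\{f<t\}$ is kept. Each of its nodes reaches a good node by a path in $G[J]$ of length less than $\delta$. This path avoids $O_{i-1}\cup B_U(z,2R)$. So (5) holds if we take this part as $H_i$ and put $z_i=z$, and we stop.

Otherwise the part kept has no good node, and we start a new round with this part as $J$. After $j$ such rounds, the fixed legs of any remaining node meet each of $j$ balls of radius $2R$, whose centers are more than $6R$ apart. The legs are short, so $j\le s(M+1)$. Each round uses two cuts, and the bound follows. $\square$

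Thus all steps can be performed, and the current set is shrunk by Lemma 2.3 at most $s+9s^2M\le10s^2M$ times, as announced.

**Claim 4.** *The trees $T_i$ and the links form an induced odd subdivision of $F$.*

*Proof.* We have $V(T_i)\subseteq B_U(z_i,R+2\varepsilon)$, so the trees are pairwise anticomplete.

An arm avoids $B_U(z_j,2R)$ unless it was built in step $j$. Indeed, it avoids the earlier balls by construction, and the later centers are far from it. A link avoids the earlier balls $B_U(z_j,2R)$, except along its own two arms. The arm $A_k$ meets its own tree only in $q_k$, and $q_kp_k$ is the only edge between $A_k$ and the rest of that tree. Hence each link is attached to its two trees only at the prescribed leaves, and it is anticomplete to the other trees.

Finally, consider the links $Q$ and $Q'$ of steps $i<j$. The link $Q'$ avoids $B_U(z_i,2R)$, and $Q$ is at distance greater than $5R$ from $z_j$. So a common node, or an edge between the links, would involve only nodes of $Q$ outside $B_U(z_i,R)$ and nodes of $Q'$ outside $B_U(z_j,R)$. These lie in sets $D_k$ with different indices, which are anticomplete.

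The subdivision is therefore induced. Its paths have at least three edges, and they are odd by the choice of the links. $\square$

Claim 4 contradicts the hypothesis on $G$. This proves Proposition 4.2, and with it Theorem 4.1. $\square$

## 5. Polyhedral consequences and final remarks

We can now answer the question raised in the introduction.

**Theorem 5.1.** *For a hereditary class $\mathcal G$ the following are equivalent.*

(i) *For some $\alpha$, $\lambda(G,w)\le\alpha\lambda^*(G,w)$ for all $G\in\mathcal G$ and all $w\ge0$.*

(ii) *For some $\alpha$, $\lambda(G,\mathbf 1)\le\alpha\lambda^*(G,\mathbf 1)$ for all $G\in\mathcal G$.*

(iii) *The graphs of $\mathcal G$ have bounded node gap.*

(iv) *There is a subcubic graph $F$ such that $\mathcal G$ contains no odd subdivision of $F$.*

*If $F$ has $n$ nodes, one can take $\alpha=2\kappa n^5$.*

*Proof.* *Sufficiency of* (iv). By Theorem 4.1, (iv) implies (iii). By Lemma 2.1, (iii) implies (i), with the stated bound. Clearly (i) implies (ii).

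*Necessity of* (iv). Fix $g\ge3$. By a theorem of Erdős and Sachs [7], there is a cubic graph $F_0$ of girth at least $g$ with $2^{O(g)}$ nodes. Let $\mu$ be its number of edges. It has at most $2^{2\mu/3}$ edge cuts, and at most $2^{0.29\mu}$ edge sets of size at most $\mu/20$. So some $\Sigma\subseteq E(F_0)$ differs from every edge cut in more than $\mu/20$ edges. Let $F_g$ be obtained from $F_0$ by subdividing once each edge outside $\Sigma$.

Let $G$ be any odd subdivision of $F_g$. The path of $G$ corresponding to $e\in E(F_0)$ is odd exactly when $e\in\Sigma$. A 2-coloring of a bipartite spanning subgraph of $G$ thus gives an edge cut of $F_0$ that agrees with $\Sigma$ on all edges whose paths are intact. So every bipartite subgraph of $G$ misses more than $\mu/20$ edges, and $\lambda(G,\mathbf 1)>\mu/20$.

Put $x(e)=1-1/g$ on the $2\mu$ edges of $G$ incident to nodes of $F_0$, and $x(e)=1$ elsewhere. A dependent set covers the nodes of a cycle. This cycle contains at least $g$ nodes of $F_0$, and these are pairwise nonadjacent in $G$. Hence $x\in\mathcal P(G)$, and $\lambda^*(G,\mathbf 1)\le2\mu/g$.

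It follows that $\lambda(G,\mathbf 1)>\frac g{40}\lambda^*(G,\mathbf 1)$. So (ii) implies (iv), with $F=F_g$ for any $g\ge40\alpha$. $\square$

**Corollary 5.2.** *Statements (i)–(iii) of Theorem 5.1 hold for each of the following classes, where the integer $t$ and the graph $H$ are fixed:*

(a) *the weakly bipartite graphs;*

(b) *the graphs with no odd $K_t$ minor;*

(c) *the graphs with no induced minor $H$;*

(d) *the graphs without $t$ pairwise anticomplete odd cycles;*

(e) *the graphs with no induced odd cycle on $t$ or more nodes.*

*Proof.* These classes are hereditary, so it suffices to exhibit $F$.

For (a), take $F_{40}$. In any of its odd subdivisions, the vector $x$ above satisfies the odd cycle inequalities. Its value is larger than the number of edges of any bipartite subgraph.

For (b), replace each node of $K_t$ by a path on $2t$ nodes, and attach its $t-1$ edges at distinct nodes in odd positions. Every odd subdivision of this graph has an odd $K_t$ minor.

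For (c), take a subcubic graph with an $H$ minor. Once all its edges are subdivided, it has $H$ as an induced minor.

For (d), take $t$ disjoint triangles. For (e), take an odd cycle on at least $t$ nodes. $\square$

By (a), the dependent set inequalities determine the minimum loss within an absolute constant on the whole class described by Guenin's theorem.

The bound can also be stated coordinate by coordinate. Let $\mathrm{IBSP}(G)$ be the convex hull of the incidence vectors of the edge sets of induced bipartite subgraphs of $G$.

**Corollary 5.3.** *Let $F$ be subcubic with $n$ nodes, and let $G$ have no induced odd subdivision of $F$. For every $x\in\mathcal P(G)$ there is $x'\in\mathrm{IBSP}(G)$ with*
$$1-x'(e)\le2\kappa n^5\,(1-x(e))\qquad\text{for all }e\in E.$$

*Proof.* Otherwise the point $2\kappa n^5(\mathbf 1-x)$ could be separated from the polyhedron $\mathbf 1-\mathrm{IBSP}(G)+\mathbb R_+^E$ by a nonnegative vector $w$. This would contradict Theorem 5.1. $\square$

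There is also a purely structural consequence for the fractional chromatic number $\chi_f$.

**Corollary 5.4.** *Let $F$ be subcubic with $n$ nodes, and let $g>\kappa n^5$. If every odd cycle of $G$ has at least $g$ nodes and $\chi_f(G)>2/(1-\kappa n^5/g)$, then $G$ has an induced odd subdivision of $F$.*

*Proof.* Suppose not, and apply Theorem 4.1 with $y\equiv1/g$. For every $c\ge0$ we obtain a stable set of weight at least $(1-\kappa n^5/g)\,c(V)/2$. By linear programming duality, $\chi_f(G)\le2/(1-\kappa n^5/g)$, a contradiction. $\square$

We have measured the relaxation by the loss because inequalities (2) are covering constraints in the variables $1-x(e)$. The ratio of the two maxima is much easier to describe.

**Proposition 5.5.** *Let $G$ have at least one edge. Let $\gamma$ be the supremum, over nonzero $w\ge0$, of the ratio of $\max\{wx:x\in\mathcal P(G)\}$ to the optimum of MIBSP. Then $\chi_f(G)/4\le\gamma\le\chi_f(G)^2$.*

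*Proof.* There is a random stable set containing each node with probability at least $1/\chi_f(G)$. The union of two independent samples induces a bipartite graph containing each edge with probability at least $1/\chi_f(G)^2$. This gives the upper bound.

Dependent sets have at least two edges, so $\frac12\mathbf 1\in\mathcal P(G)$. By duality, some random induced bipartite subgraph contains each edge with probability at least $1/(2\gamma)$. Take one of its two sides at random and add the isolated nodes of $G$. This stable set contains each node with probability at least $1/(4\gamma)$. $\square$

Two questions remain open. The first is the best dependence on $n$ in Theorem 4.1. The graphs in the proof of Theorem 5.1 can be taken with $2^{O(g)}$ nodes, so the factor must grow at least logarithmically, while our upper bound is $O(n^5)$.

The second is algorithmic. Since $\lambda^*(G,w)$ can be computed in polynomial time [4], the value of the minimum loss can be approximated within a constant factor on every class satisfying Theorem 5.1(iv). Our proof selects sets by means of $\tau$, however, and as written it does not give a polynomial-time algorithm for finding the subgraph itself.
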